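# Sketch-and-Project Inherits the Randomized Extended Kaczmarz Rate Down to a Plateau of Order ε²

Claude

*Autonomous unpublished manuscript*

## Abstract

Jarman, Mankovich and Moorman obtained the randomized extended Kaczmarz (REK) update as the limit $\epsilon\to0$ of a family of sketch-and-project (SAP) methods, SAP-REK$(\epsilon)$. Their convergence theorem degenerates in this limit and gives no information about the least-squares iterate. We prove a bound that does not degenerate. It has a fast term, which tends to Du's tight bound for REK, and a slow term of size $O(\epsilon^2)$, whose exponent is asymptotically twice the earlier one. The size and exponent of the slow term are both sharp for every matrix whose rank survives the deletion of any one row, provided the initial guess is not the solution. This explains the plateau seen in experiments. We also show that REK is not a SAP method on any embedded system, which settles a question left open in that work.

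## 1 Introduction

Row-action methods solve a large linear system $Ax=b$ while reading only a small part of $A$ at a time. The method of Kaczmarz [1] projects the current guess onto the solution set of a single equation. Strohmer and Vershynin [2] proved that it converges linearly in mean square on consistent systems when the equation is drawn at random. On inconsistent systems this randomized Kaczmarz (RK) method stalls at a horizon proportional to the residual, as Needell showed [3]. The randomized extended Kaczmarz (REK) method of Zouzias and Freris [4] removes the horizon by estimating the residual with a second sequence. Du [5] gave a tight bound for it.

The sketch-and-project (SAP) framework of Gower and Richtárik [6] covers RK and many related methods with a single convergence theorem. Jarman, Mankovich and Moorman [7] asked whether it covers REK. They excluded block diagonal projection matrices on one natural embedding, and they constructed SAP methods, SAP-REK$(\epsilon)$, whose updates tend to the REK update as $\epsilon\to0$. Their main theorem bounds a weighted error of these methods with a contraction factor $1-O(\epsilon)$. As they point out, it does not recover the convergence of REK. Their experiments also show an initial phase that follows REK and then a plateau, and the theorem describes neither.

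Later work has sharpened the general SAP theory through spectral estimates for random sketches [10] and last-iterate residual bounds that are free of condition numbers [11]. Kaczmarz iterations on augmented systems have also been studied for ridge regression [12]. These results address different questions, and we know of no improvement of the theorem in [7].

In this paper we determine both phases of SAP-REK$(\epsilon)$. The error splits into a part that contracts at nearly the REK rate and a part in $\ker A^T$ that contracts slowly. The second part is zero initially, and we show that its mean square never exceeds $O(\epsilon^2)$.

### 1.1 Organization

The remainder of this section fixes notation and lists our results. Section 2 recalls the methods and their known bounds. Section 3 separates REK from SAP and rewrites the SAP-REK$(\epsilon)$ update. Section 4 proves the main theorem, Section 5 proves the matching lower bounds, and Section 6 concludes.

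### 1.2 Notation

The matrix $A\in\mathbb R^{m\times n}$ has rows $A_{i:}$ and columns $A_{:j}$, all assumed nonzero. Its largest and smallest nonzero singular values are $\sigma_1$ and $\sigma$. We write
$$F=\|A\|_F^2,\qquad a=\min_i\|A_{i:}\|,\qquad \rho=1-\sigma^2/F .$$
The orthogonal projector onto $\operatorname{col}(A)$ is $\Pi$, and $\ell_i=\Pi_{ii}$ is the leverage score of row $i$. We put $P_j=I-A_{:j}A_{:j}^T/\|A_{:j}\|^2$.

The targets are $x^\star=A^\dagger b$ and $z^\star=b-Ax^\star$. As in [7], REK and SAP-REK$(\epsilon)$ start from $z^0=b$ and $x^0\in\operatorname{row}(A)$. The initial error is measured by
$$\Delta=\|x^0-x^\star\|^2+\frac{2}{\sigma^2}\|z^0-z^\star\|^2 .$$
For $\epsilon>0$ we set
$$D=F+m\epsilon,\qquad \lambda=\frac{\sigma^2}{D},\qquad \mu=\frac{\epsilon}{D},\qquad \tau=\frac{\epsilon}{\sigma^2},\qquad \beta=\frac{\epsilon}{\epsilon+a^2}.$$
Note that $\mu=\tau\lambda$ and $\rho\le1-\lambda$.

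### 1.3 Contributions

Our main result, Theorem 4.1, bounds $\mathbb E\|x^k-x^\star\|^2$ for all $k$ and all $\epsilon\le\sigma^2/8$. The bound is the sum of a term that tends to Du's bound and a term at most
$$\frac{24\,\epsilon^2}{a^2\sigma^2}\,\Delta\,(1-\gamma\mu)^k,\qquad\text{where }\gamma\ge1\text{ and }\gamma=2-O(\epsilon).$$
With a suitable $\epsilon$, the method therefore reaches error $\eta\Delta$ in $O((F/\sigma^2)\log(1/\eta))$ iterations. The rate in [7] requires order $m+F/\sigma^2$ iterations per digit for every choice of $\epsilon$.

Second, Theorem 5.1 shows that the plateau is real. Its height is of exact order $\epsilon^2$, and the asymptotic convergence factor is $1-2\epsilon/F+O(\epsilon^2)$. For the $z$ iterates we identify the limiting constant.

Third, Theorem 3.1 shows that no SAP method, on any system and with any projection matrix, reproduces even the mean of the REK iterates.

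## 2 Background

### 2.1 Randomized Extended Kaczmarz

We mark REK iterates with hats. Each step draws $i$ and $j$ independently with probabilities $\|A_{i:}\|^2/F$ and $\|A_{:j}\|^2/F$, and sets
$$\hat z^{k+1}=P_j\hat z^k,\qquad \hat r^k=\hat z^{k+1}+A\hat x^k-b,\qquad \hat x^{k+1}=\hat x^k-\frac{\hat r^k_i}{\|A_{i:}\|^2}A_{i:}^T .$$

**Theorem 2.1** (Du [5]). *For all $k\ge0$,*
$$\mathbb E\|\hat x^k-x^\star\|^2\le\rho^k\Big(\|x^0-x^\star\|^2+\frac kF\|z^0-z^\star\|^2\Big).$$

This is the journal form of the bound; [7] quotes a preliminary form with a different second coefficient. Equality holds when all nonzero singular values coincide. The mean of the iterates is known exactly.

**Theorem 2.2** (Zhang and Li [8, Theorem 2]; see also [9]). *Let $w_l$ be a right singular vector of $A$ with singular value $\sigma_l>0$, and let $\rho_l=1-\sigma_l^2/F$. Then*
$$\langle\mathbb E\hat x^k-x^\star,w_l\rangle=\rho_l^k\Big(\langle x^0-x^\star,w_l\rangle-\frac kF\langle A^Tb,w_l\rangle\Big).$$

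### 2.2 Sketch-and-Project

Let $My=c$ be consistent, with a solution $y^\star$, and let $B$ be symmetric positive definite. A SAP method draws independent, identically distributed matrices $S$ and projects $y^k$ onto $\{y:S^TMy=S^Tc\}$ in the $B$-norm. Thus
$$y^{k+1}-y^\star=(I-B^{-1}Z)(y^k-y^\star),\qquad Z=M^TS(S^TMB^{-1}M^TS)^\dagger S^TM,\tag{1}$$
and $B^{-1/2}ZB^{-1/2}$ is an orthogonal projector [6]. We denote its expectation by $W$.

### 2.3 SAP-REK$(\epsilon)$

The method of [7] applies SAP with $B=\operatorname{diag}(I,\epsilon I)$ to the system
$$A^Tz=0,\qquad z+Ax=b.$$
Its sketch keeps the two equations $A_{:j}^Tz=0$ and $z_i+A_{i:}x=b_i$. The indices $j$ and $i$ are independent, with probabilities $\|A_{:j}\|^2/F$ and $(\|A_{i:}\|^2+\epsilon)/D$. Write
$$\mathcal E_k=\mathbb E\big[\|z^k-z^\star\|^2+\epsilon\|x^k-x^\star\|^2\big].$$
We state the main theorem of [7] without its normalization $F=1$.

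**Theorem 2.3** (Jarman, Mankovich and Moorman [7]). *We have $\mathcal E_k\le(1-\min\{\mu,\lambda_-\})^k\mathcal E_0$, where $\lambda_-$ is the smaller eigenvalue of*
$$\frac1D\begin{bmatrix}\sigma^2+\epsilon+(m-2)\epsilon\sigma^2/F&\sqrt\epsilon\,\sigma(1-\sigma^2/F)\\ \sqrt\epsilon\,\sigma(1-\sigma^2/F)&\sigma^2\end{bmatrix}.$$

The lower right entry shows that $\lambda_-\le\lambda$. Hence
$$\min\{\mu,\lambda_-\}\le\frac{\min\{\epsilon,\sigma^2\}}{F+m\epsilon}\le\frac1{m+F/\sigma^2}.\tag{2}$$
Moreover, the resulting bound on $\mathbb E\|x^k-x^\star\|^2$ contains the term $\|z^0-z^\star\|^2/\epsilon$, which diverges as $\epsilon\to0$.

## 3 The gap between SAP and REK

### 3.1 No embedding is suitable

The factor $k$ in Theorem 2.2 comes from a Jordan block, which the mean iteration of a SAP method cannot have.

**Theorem 3.1.** *Suppose that $\operatorname{rank}A\ge2$ and $A^Tb\ne0$. Let $y^k$ be the iterates of any SAP method on any finite consistent system, started from a fixed $y^0$, and let $L$ be any affine map into $\mathbb R^n$. Then $\mathbb E\,L(y^k)\ne\mathbb E\hat x^k$ for infinitely many $k$.*

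*Proof.* By (1),
$$\mathbb Ey^k-y^\star=B^{-1/2}(I-W)^kB^{1/2}(y^0-y^\star),$$
and $W$ is symmetric. Every linear functional of $\mathbb E\,L(y^k)$ is therefore a finite sum $\sum_pc_pt_p^k$. Its generating function $\sum_pc_p/(1-t_p\zeta)$ has at most simple poles.

Choose $l$ with $\langle A^Tb,w_l\rangle\ne0$. Since the rank is at least two, $0<\rho_l<1$. By Theorem 2.2, the generating function of $\langle\mathbb E\hat x^k,w_l\rangle$ has a double pole at $1/\rho_l$. The two generating functions cannot differ by a polynomial. ∎

The system, the matrix $B$, the sketches and the map $L$ may all depend on $A$, $b$ and $x^0$.

### 3.2 The SAP-REK$(\epsilon)$ update and its limit

Define
$$h_{ij}=\frac{A_{ij}^2}{\|A_{:j}\|^2},\qquad\delta_{ij}=\|A_{i:}\|^2+\epsilon(1-h_{ij}),\qquad\omega_{ij}=\frac{\|A_{i:}\|^2+\epsilon}{\delta_{ij}}.$$
Comparing diagonal entries in $I-P_j\preceq\Pi\preceq AA^T/\sigma^2$ gives $h_{ij}\le\ell_i\le\|A_{i:}\|^2/\sigma^2$. Consequently
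$$\sum_ih_{ij}=1,\qquad 0\le\omega_{ij}-1=\frac{\epsilon h_{ij}}{\delta_{ij}}\le\tau.\tag{3}$$

**Lemma 3.2.** *With $r=P_jz+Ax-b$, one step of SAP-REK$(\epsilon)$ maps $(z,x)$ to*
$$z^+=P_jz-\frac{\epsilon r_i}{\delta_{ij}}P_jI_{:i},\qquad x^+=x-\frac{r_i}{\delta_{ij}}A_{i:}^T.\tag{4}$$

*Proof.* The $B$-normals of the two sketched equations are $(A_{:j},0)$ and $(I_{:i},A_{i:}^T/\epsilon)$. Orthogonalizing the second against the first gives $(P_jI_{:i},A_{i:}^T/\epsilon)$. This vector has squared $B$-norm $\delta_{ij}/\epsilon$, and its $B$-inner product with $(z-z^\star,x-x^\star)$ is $r_i$. Subtracting the components of the error along the two orthogonal normals gives (4). ∎

At $\epsilon=0$, formula (4) is the REK update, as found in [7]. For $\epsilon>0$, the last term in $z^+$ can move $z$ out of $b+\operatorname{col}(A)$. This is the source of the plateau.

## 4 Analysis of SAP-REK$(\epsilon)$

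We begin with the statement of the main result.

**Theorem 4.1.** *Let $0<\epsilon\le\sigma^2/8$, and put*
$$\rho_\epsilon=1-(1-\sqrt\tau)\lambda,\qquad\kappa=\min\{1,8\beta\},\qquad\gamma=1+(1-\kappa)(1-\tau-\kappa/2).$$
*For every $k\ge0$, the iterates of SAP-REK$(\epsilon)$ satisfy*
$$\mathbb E\|x^k-x^\star\|^2\le\rho_\epsilon^k\Big(\|x^0-x^\star\|^2+\frac{(1+\tau)k}{D}\|z^0-z^\star\|^2\Big)+3\tau\kappa\Delta\,(1-\gamma\mu)^k,\tag{5}$$
$$\mathcal E_k\le\rho_\epsilon^k\,\mathcal E_0+2\kappa\epsilon\Delta\,(1-\gamma\mu)^k.\tag{6}$$
*The constants obey $\kappa\le8\epsilon/a^2$ and $\max\{1,\,2-\tau-12\beta\}\le\gamma\le2$.*

As $\epsilon\to0$, the right side of (5) tends to the bound of Theorem 2.1. Inequality (6) compares directly with Theorem 2.3. The initial error now decays with factor $\rho_\epsilon\le1-5\mu$, and $\rho_\epsilon\to\rho$. Only a part of size $O(\epsilon^2)$ decays slowly, and its factor is $1-\gamma\mu\le1-\mu$.

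The bounds on the constants follow directly from the definitions. To prove (5) and (6), we use two weighted Lyapunov functions, in the manner of singular perturbation theory [13]. The completed squares below extend the orthogonal splitting used for REK in [4, 5].

### 4.1 One step

Decompose the errors as
$$u=(I-\Pi)(z-z^\star),\qquad v=\Pi(z-z^\star),\qquad e=x-x^\star.$$
Let $U_k$, $V_k$ and $X_k$ be the expectations of $\|u^k\|^2$, $\|v^k\|^2$ and $\|e^k\|^2$. Initially $u^0=0$. By (4), $e$ stays in $\operatorname{row}(A)$, so $\|Ae\|\ge\sigma\|e\|$.

Fix the current iterate and the column $j$, and write $v'=P_jv$. Then $r=u+v'+Ae$, and $u$ is orthogonal to $v'$ and $Ae$. Averaging over $j$ gives
$$\mathbb E_j\|v'\|^2=\|v\|^2-\|A^Tv\|^2/F\le\rho\|v\|^2\le(1-\lambda)\|v\|^2.\tag{7}$$
We use the inner product $\langle f,g\rangle_\omega=\sum_i\omega_{ij}f_ig_i$. By (3), its norm satisfies $\|f\|^2\le\|f\|_\omega^2\le(1+\tau)\|f\|^2$.

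The three numbers
$$\alpha_i^u=\frac{\epsilon(1-\ell_i)}{\delta_{ij}},\qquad\alpha_i^v=\frac{\epsilon(\ell_i-h_{ij})}{\delta_{ij}},\qquad\alpha_i^e=\frac{\|A_{i:}\|^2}{\delta_{ij}}$$
are nonnegative and sum to one, and $\alpha_i^e\ge1-\beta$. Put $R^u=\sum_i\omega_{ij}\alpha_i^ur_i^2$, and define $R^v$ and $R^e$ in the same way. Then
$$R^u+R^v+R^e=\|r\|_\omega^2,\qquad R^u\le\beta\|r\|_\omega^2,\qquad R^e\ge(1-\beta)\|r\|_\omega^2.\tag{8}$$

**Lemma 4.2.** *For every $\epsilon>0$, averaging over the row gives*
$$\begin{aligned}\mathbb E_i\|u^+\|^2&=\|u\|^2+\mu\big(R^u-2\langle u,r\rangle_\omega\big),\\ \mathbb E_i\|v^+\|^2&=\|v'\|^2+\mu\big(R^v-2\langle v',r\rangle_\omega\big),\\ \epsilon\,\mathbb E_i\|e^+\|^2&=\epsilon\|e\|^2+\mu\big(R^e-2\langle Ae,r\rangle_\omega\big).\end{aligned}\tag{9}$$
*Moreover, with $\bar\tau=\tau/(1+\tau)$,*
$$\Big|\mathbb E_i\|u^+\|^2-(1-2\mu)\|u\|^2-\mu R^u\Big|\le2\mu\sqrt{\bar\tau R^u}\,\|u\|.\tag{10}$$

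*Proof.* By (4),
$$u^+=u-\frac{\epsilon r_i}{\delta_{ij}}(I-\Pi)I_{:i},\qquad v^+=v'-\frac{\epsilon r_i}{\delta_{ij}}\Pi P_jI_{:i},\qquad e^+=e-\frac{r_i}{\delta_{ij}}A_{i:}^T.$$
The matrices $I-\Pi$ and $\Pi P_j$ are orthogonal projectors that fix $u$ and $v'$ respectively. Their $i$th diagonal entries are $1-\ell_i$ and $\ell_i-h_{ij}$. Expanding the squares and averaging with the row probabilities $\omega_{ij}\delta_{ij}/D$ gives (9).

Since $\langle u,r\rangle=\|u\|^2$, we have
$$\langle u,r\rangle_\omega-\|u\|^2=\sum_i(\omega_{ij}-1)u_ir_i.$$
Now $|u_i|=|\langle u,(I-\Pi)I_{:i}\rangle|\le\sqrt{1-\ell_i}\,\|u\|$, and (3) gives
$$(\omega_{ij}-1)^2(1-\ell_i)=(\omega_{ij}-1)h_{ij}\alpha_i^u\le\bar\tau\,h_{ij}\,\omega_{ij}\alpha_i^u.$$
By Cauchy–Schwarz and $\sum_ih_{ij}=1$,
$$\Big|\sum_i(\omega_{ij}-1)u_ir_i\Big|\le\sqrt{\bar\tau}\,\|u\|\sum_i\sqrt{h_{ij}}\sqrt{\omega_{ij}\alpha_i^u}\,|r_i|\le\sqrt{\bar\tau R^u}\,\|u\|.$$
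Inserting this into the first line of (9) proves (10). ∎

Using $2\sqrt{\bar\tau R^u}\|u\|\le\bar\tau\|u\|^2+R^u$ in (10), we obtain
$$\big(1-(2+\bar\tau)\mu\big)\|u\|^2\le\mathbb E_i\|u^+\|^2\le\big(1-(2-\tau)\mu\big)\|u\|^2+2\mu R^u.\tag{11}$$

### 4.2 The slow component

The next Lyapunov function gives small weights to $v$ and $e$, so that its initial value is $O(\epsilon^2)$.

**Lemma 4.3.** *If $\tau\le1/8$, then $U_k\le\kappa\epsilon\Delta(1-\gamma\mu)^k$ for all $k$.*

*Proof.* Put $\theta=2\tau$ and
$$H=\|u\|^2+\epsilon\|e\|^2+\theta\|v\|^2,\qquad\Psi=(1-\kappa)\|u\|^2+\kappa H.$$
Then $\Psi\ge\|u\|^2$ and $\Psi^0=\kappa\epsilon\Delta$. It suffices to prove $\mathbb E_{i,j}\Psi^+\le(1-\gamma\mu)\Psi$.

Let $g=u+Ae+\theta v'$ and $N=\|r-g\|_\omega^2$. Since $r-g=(1-\theta)v'$,
$$N\le(1+\tau)(1-\theta)^2\|v'\|^2\le(1-\theta^2)\|v'\|^2.$$
By (8), (9) and the identity $\|r\|_\omega^2-2\langle g,r\rangle_\omega=N-\|g\|_\omega^2$,
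$$\mathbb E_iH^+\le\|u\|^2+\epsilon\|e\|^2+\theta\|v'\|^2+\mu\big(N-\|g\|_\omega^2\big).$$
Also $R^u\le2\beta(N+\|g\|_\omega^2)$, and $4\beta(1-\kappa)=\kappa(1-\kappa)/2$ by the choice of $\kappa$. Combining these facts with the upper bound in (11) gives
$$\mathbb E_i\Psi^+\le\|u\|^2+\kappa\big(\epsilon\|e\|^2+\theta\|v'\|^2\big)-\mu\Big[(1-\kappa)(2-\tau)\|u\|^2+\frac{\kappa(1+\kappa)}2\|g\|_\omega^2-\frac{3\kappa}2N\Big].$$
By orthogonality, $\|g\|_\omega^2\ge\|u\|^2+\|Ae+\theta v'\|^2$. Furthermore,
$$\frac{\kappa(1+\kappa)}2\|Ae+\theta v'\|^2\ge\frac\kappa2\Big(\frac{\sigma^2}2\|e\|^2-\theta^2\|v'\|^2\Big).$$
Since $(1-\kappa)(2-\tau)+\kappa(1+\kappa)/2=\gamma$, it follows that
$$\mathbb E_i\Psi^+\le(1-\gamma\mu)\|u\|^2+\kappa\epsilon\Big(1-\frac\lambda4\Big)\|e\|^2+\kappa\Big(\theta+\frac{3\mu}2\Big)\|v'\|^2.$$
Now average over $j$ using (7). As $\mu=\theta\lambda/2$,
$$\Big(\theta+\frac{3\mu}2\Big)(1-\lambda)=\theta\Big(1+\frac{3\lambda}4\Big)(1-\lambda)\le\theta\Big(1-\frac\lambda4\Big).$$
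Finally, $\lambda/4\ge2\mu\ge\gamma\mu$ because $\tau\le1/8$. ∎

### 4.3 The fast component

For $\theta\in[0,1]$, let $\Phi_\theta=\epsilon\|e\|^2+\theta\|v\|^2$. We let the weight $\theta$ vary with time, which produces the factor $k$ in Du's bound.

**Lemma 4.4.** *Let $\tau\le1/8$ and $\nu=(1+\tau)\mu$. For every $\theta\in[0,1]$,*
$$\mathbb E_{i,j}\Phi_\theta^+\le\rho_\epsilon\,\Phi_{\theta+\nu(1-\theta)}+\nu\|u\|^2.$$

*Proof.* Using (8) and (9) and completing the square,
$$\mathbb E_i\Phi_\theta^+\le\epsilon\|e\|^2+\theta\|v'\|^2+\mu\Big(\|u+(1-\theta)v'\|_\omega^2-\|Ae+\theta v'\|_\omega^2\Big).$$
With $\xi=\sqrt\tau$, we have
$$\|u+(1-\theta)v'\|_\omega^2\le(1+\tau)\big(\|u\|^2+(1-\theta)\|v'\|^2\big),$$
$$\|Ae+\theta v'\|_\omega^2\ge(1-\xi)\sigma^2\|e\|^2-\frac\theta\xi\|v'\|^2.$$
The second inequality uses $\|f+g\|^2\ge(1-\xi)\|f\|^2-\xi^{-1}\|g\|^2$ and $\theta^2\le\theta$. Since $\mu/\xi=\xi\lambda$,
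$$\mathbb E_i\Phi_\theta^+\le\rho_\epsilon\,\epsilon\|e\|^2+(1+\xi\lambda)\big(\theta+\nu(1-\theta)\big)\|v'\|^2+\nu\|u\|^2.$$
The claim follows from (7) and $(1+\xi\lambda)(1-\lambda)\le\rho_\epsilon$. ∎

*Proof of Theorem 4.1.* Let $\theta_0=\theta$ and $\theta_{t+1}=\theta_t+\nu(1-\theta_t)$. Since $\nu<1$, these numbers stay in $[0,1]$, and $\theta_k\le\theta+k\nu$. Iterating Lemma 4.4 backwards from time $k$ gives
$$\epsilon X_k+\theta V_k\le\rho_\epsilon^k(\epsilon X_0+\theta_kV_0)+\nu\sum_{t<k}\rho_\epsilon^{k-1-t}U_t.$$
Write $q=1-\gamma\mu$. For $\tau\le1/8$,
$$q-\rho_\epsilon\ge(1-\sqrt\tau-2\tau)\lambda\ge\tfrac38\lambda,\qquad\nu\le\tfrac98\tau\lambda.$$
By Lemma 4.3, the last term in the iterated inequality is at most
$$\frac{\nu\,\kappa\epsilon\Delta\,q^k}{q-\rho_\epsilon}\le3\tau\kappa\epsilon\Delta\,q^k.$$
Taking $\theta=0$ and dividing by $\epsilon$ proves (5). Taking $\theta=1$, adding the bound on $U_k$ and using $1+3\tau\le2$ proves (6). ∎

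If $A$ has full row rank, then $u\equiv0$, and the proof shows that the slow terms in (5) and (6) can be omitted.

### 4.4 Consequences

**Corollary 4.5.** *Let $0<\eta<1$ and $0<\epsilon\le\min\{\sigma^2/8,\ a^2,\ a\sigma\sqrt\eta/7\}$. Then $\mathbb E\|x^k-x^\star\|^2\le\eta\Delta$ for all*
$$k\ge\frac{4F}{\sigma^2}\log\frac4\eta.$$

*Proof.* The slow term in (5) is at most $24\eta\Delta/49$. With $s=k\lambda$, the fast term is at most
$$\exp(-0.64s)\max\{1,9s/16\}\,\Delta\le2\exp(-s/2)\,\Delta.$$
Since $m\epsilon\le ma^2\le F$, we have $\lambda\ge\sigma^2/(2F)$. Hence $s\ge2\log(4/\eta)$, and the fast term is at most $\eta\Delta/2$. ∎

Compared with (2), this removes the term $m$ from the iteration count. The gain is unbounded for tall, well-conditioned matrices, where $F/\sigma^2$ is of order $n$.

**Remark 4.6.** For $\epsilon>\sigma^2/8$, the worst-case exponent in Theorem 2.3 can be improved by at most a constant factor, provided that $\operatorname{rank}A\ge2$ and all $h_{ij}\le1/2$.

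To see this, note that the matrix diagonalized in [7] is $W'=\mathbb E[\omega_{ij}^{-1}B^{-1/2}ZB^{-1/2}]$. Here $\omega_{ij}\le(1-h_{ij})^{-1}\le2$, so $W\preceq2W'$. The eigenvalue $\lambda_-\le1/2$ of $W'$ has an eigenvector in $\operatorname{col}(A)\times\operatorname{row}(A)$. Choose $b$ and $x^0$ so that $B^{1/2}$ maps the initial error to this eigenvector. Jensen's inequality, applied to the iterates and then to the spectrum of $W$, gives $\mathcal E_k\ge(1-2\lambda_-)^{2k}\mathcal E_0$. In this range of $\epsilon$ we have $\lambda_-\le\lambda\le8\mu$, so $\lambda_-\le8\min\{\mu,\lambda_-\}$.

## 5 The plateau

We now show that the slow terms in Theorem 4.1 have the right size and exponent. The condition $\ell_i<1$ below says that deleting row $i$ does not lower the rank. It holds for every row of a generic tall matrix. In terms of the REK residuals $\hat r^t$ of Section 2.1, define
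$$K=\frac1F\sum_{t\ge0}\sum_{i=1}^m\frac{1-\ell_i}{\|A_{i:}\|^2}\,\mathbb E(\hat r_i^t)^2.$$

**Theorem 5.1.** *Suppose that $\ell_i<1$ for all $i$ and that $x^0\ne x^\star$.*

*(a) For every $\epsilon>0$,*
$$\limsup_{k\to\infty}\big(\mathbb E\|x^k-x^\star\|^2\big)^{1/k}\ge1-(2+\bar\tau)\mu>1-\frac3m.$$
*As $\epsilon\to0$, the left side equals $1-2\epsilon/F+O(\epsilon^2)$.*

*(b) Let $\epsilon\to0$ and $k=k(\epsilon)$, with $\epsilon k/F\to s\in(0,\infty)$. Then*
$$\epsilon^{-2}\,\mathbb E\|z^k-z^\star\|^2\to K\exp(-2s),$$
*and every limit point of $\epsilon^{-2}\,\mathbb E\|x^k-x^\star\|^2$ lies between $K\exp(-2s)/\sigma_1^2$ and $K\exp(-2s)/\sigma^2$.*

*(c) The constant $K$ is positive and finite. More precisely,*
$$\frac14\Big(\min_i\frac{1-\ell_i}{\|A_{i:}\|^2}\Big)\|x^0-x^\star\|^2\le K\le\frac{8\Delta}{a^2}.$$

*Proof of (a).* We first show that some $U_t$ is positive. Otherwise (10) gives $R^u=0$ almost surely at every step. Every $\alpha_i^u$ is positive, so $r=0$ at every step. Then $e^t=e^0$ and $v^{t+1}=P_jv^t=-Ae^0$ for all $t$. By (7), $V_t\to0$, so $Ae^0=0$. This contradicts $0\ne e^0\in\operatorname{row}(A)$.

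We may assume that $1-(2+\bar\tau)\mu>0$. By (11), $U_k\ge(1-(2+\bar\tau)\mu)^{k-t}U_t$ for $k\ge t$. By (4) and (8),
$$2X_k+2X_{k+1}\ge\mathbb E\|e^{k+1}-e^k\|^2=\frac{\mathbb ER^e}{D}\ge\frac{1-\beta}{D}\,U_k.$$
This proves the lower bound, and $\mu<1/m$ gives the strict inequality. For $\epsilon\le\sigma^2/8$, inequality (5) bounds the same upper limit by $1-\gamma\mu$. Both bounds are $1-2\epsilon/F+O(\epsilon^2)$.

*Proof of (b).* Constants in this proof are independent of $\epsilon$ and $t$. By Theorem 4.1 and Lemma 4.3, there is $\bar\rho\in(\rho,1)$ such that, for all small $\epsilon$ and all $t$,
$$U_t\le C\epsilon^2,\qquad U_t+V_t+X_t\le C(\bar\rho^{\,t}+\epsilon^2).\tag{12}$$
Let $R_t$ be the expectation of $R^u$ at step $t$. By (8) and (12), $R_t\le C\epsilon(\bar\rho^{\,t}+\epsilon^2)$. Taking expectations in (10) and applying Cauchy–Schwarz gives
$$U_{t+1}=(1-2\mu)U_t+\mu R_t+O\big(\epsilon^3(\bar\rho^{\,t/2}+\epsilon)\big).$$
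Since $U_0=0$ and $k=O(1/\epsilon)$,
$$\epsilon^{-2}U_k=\sum_{t<k}(1-2\mu)^{k-1-t}\,\epsilon^{-2}\mu R_t+O(\epsilon).$$
The update (4) and the sampling probabilities are continuous at $\epsilon=0$, where they define REK. So for fixed $t$, the quantity $\epsilon^{-2}\mu R_t$ tends to the $t$th term of the series $K$. Also $(1-2\mu)^{k-1-t}\to\exp(-2s)$. The terms with $t\ge T$ contribute at most $C(\bar\rho^{\,T}+\epsilon^2k)$. Letting $\epsilon\to0$ and then $T\to\infty$ yields
$$\epsilon^{-2}U_k\to K\exp(-2s).\tag{13}$$

By (7), (9) and (12), $V_{t+1}\le\rho V_t+C\epsilon(\bar\rho^{\,t}+\epsilon^2)$. Hence $V_t=O(\epsilon^3)$ for $t\ge k/2$. Together with (13), this proves the claim about $z^k$.

In the last line of (9), the numbers $\omega_{ij}$, $\alpha_i^e$ and $D/F$ are all $1+O(\epsilon)$. In addition,
$$\|r\|^2-2\langle Ae,r\rangle=\|u\|^2+\|v'\|^2-\|Ae\|^2.$$
For $t\ge k/2$ we therefore have
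$$X_{t+1}=X_t-\frac{\mathbb E\|Ae^t\|^2}{F}+\frac{U_t}{F}+O(\epsilon^3).$$
Use $\mathbb E\|Ae^t\|^2\ge\sigma^2X_t$ and unroll a fixed number $T$ of steps. By (12), $X_{k-T}\le C\epsilon^2$, and (13) applies to each of $k-1,\dots,k-T$. Thus
$$\limsup\epsilon^{-2}X_k\le C\rho^T+\frac{K\exp(-2s)}{F}\sum_{t<T}\rho^t.$$
Letting $T\to\infty$ gives the upper bound. The same argument with $\mathbb E\|Ae^t\|^2\le\sigma_1^2X_t$ and the nonnegative factor $1-\sigma_1^2/F$ gives the lower bound.

*Proof of (c).* Lemma 4.3 and (13) give $K\exp(-2s)\le8\Delta/a^2$ for every $s>0$, which proves the upper bound. For the lower bound, by Jensen's inequality it suffices to show that
$$\sum_{t\ge0}\|\mathbb E\hat r^t\|^2\ge\frac F4\|x^0-x^\star\|^2.\tag{14}$$
Let $Aw_l=\sigma_lp_l$, with orthonormal singular vectors and $\sigma_l>0$, and put $f_t=\langle\mathbb E\hat r^t,p_l\rangle$. The REK update gives $\mathbb E\hat x^{t+1}=\mathbb E\hat x^t-A^T\mathbb E\hat r^t/F$, so
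$$f_t=\frac F{\sigma_l}\langle\mathbb E\hat x^t-\mathbb E\hat x^{t+1},w_l\rangle,\qquad\sum_tf_t=\frac F{\sigma_l}\langle x^0-x^\star,w_l\rangle.$$
If $\rho_l>0$, Theorem 2.2 shows that $f$ is a linear combination of the sequences
$$\phi_t=\rho_l^t,\qquad\psi_t=\rho_l^{t-1}\big(t(1-\rho_l^2)-\rho_l^2\big).$$
Summing geometric series shows that these two sequences are orthogonal, that each has squared norm $1/(1-\rho_l^2)$, and that each has sum $1/(1-\rho_l)$. By Cauchy–Schwarz,
$$\Big(\sum_tf_t\Big)^2\le\frac{2(1+\rho_l)}{1-\rho_l}\sum_tf_t^2\le\frac{4F}{\sigma_l^2}\sum_tf_t^2.$$
If $\rho_l=0$, only $f_0$ can be nonzero, and the same inequality holds. In both cases $\sum_tf_t^2\ge\frac F4\langle x^0-x^\star,w_l\rangle^2$. Summing over $l$ proves (14). ∎

These results account for the small-$\epsilon$ behavior reported in the experiments of [7]. The error first falls at nearly the REK rate. It then settles at a level proportional to $\epsilon^2$, where it stays for about $F/\epsilon$ iterations. During that time $u$ acts as a nearly constant inconsistency in the right-hand side, and the $x$ iterates sit at the corresponding RK horizon of [3].

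## 6 Conclusion and Future Work

REK lies outside the SAP framework for every embedding, but its convergence bound is the limit of bounds for SAP methods. At positive $\epsilon$, the additional error is a plateau of order $\epsilon^2$ that decays with factor $1-2\epsilon/F+O(\epsilon^2)$. Both the order and the factor are sharp.

We have not shown that the loss $\sqrt\tau$ in the fast rate is necessary. The limiting constant for the $x$ plateau is determined only within the factor $\sigma_1^2/\sigma^2$. It would also be natural to treat block sketches, for which the drift of the slow component need not be close to a multiple of the identity.
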